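# The Sharp Accuracy Exponent for Indirect Control of Periodic Advection-Diffusion Fields by Finitely Many Noisy Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $N$ robots that carry point sources can steer an advection-diffusion field. The domain is periodic, of dimension $d\ge2$, and the flow is smooth and steady. Each robot is perturbed by Brownian noise, and the velocities and source intensities may be any causal processes. The mean-field model reaches the endpoint of any uncontrolled trajectory exactly. We prove that no finite swarm does: every deterministic target, other than the state reached without control, is hit with probability zero. We then quantify the gap. For a target that is the endpoint of another uncontrolled trajectory, with bounded speeds and a sufficiently large fixed energy budget, the optimal mean-square error is $\exp(-N^{2/d+o(1)})$. The lower bound comes from a Lyapunov function modeled on planar conformal martingales. An explicit feedback attains the same exponent.

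## 1. Introduction

Mean-field models are attractive in swarm robotics because their complexity does not depend on the number of robots $N$. Sinigaglia et al. (2022) use such a model for indirect control, in which noisy vehicles carrying point sources must bring an environmental field to a target. They replace the vehicles by a density and study the resulting optimal control problem. This leaves two questions about the physical system. Can a finite swarm do what its mean-field model does? If not, how many robots does a given accuracy require?

Earlier work on point and mobile actuators mostly concerns deterministic positions. For example, Cheng and Paley (2021) optimize the guidance and actuation of a finite team. Khapalov (2001) obtains null controllability in one dimension with two moving points, and Castro and Zuazua (2005) study approximate controllability in higher dimensions. Azmi et al. (2020) stabilize parabolic equations with one moving actuator, and Kunisch et al. (2023) achieve any decay rate with sufficiently many fixed Dirac actuators. For stochastic systems, Buckdahn et al. (2006) characterize approximate controllability in finite dimensions through invariant subspaces. Huang and Liu (2026) construct a heat equation with multiplicative noise in which every localized drift control misses zero with positive probability. We know of no earlier lower bound for actuators whose positions are noisy.

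We answer both questions on the torus of dimension $d\ge2$, for smooth steady flows and independent initial positions with a common bounded density. First, under any causal control, a finite swarm misses every nontrivial deterministic target *almost surely* (Corollary 6). Second, with bounded speeds and total source strength at most $\exp(N^{2/d})$, the error exceeds $\exp(-N^{2/d+\varepsilon})$ with probability tending to one (Theorem 5). Finally, for targets on uncontrolled trajectories, a feedback of bounded energy attains the exponent $2/d$ (Theorems 7 and 8). In a smooth bounded domain with reflecting robots, we prove the first statement on the event that no robot touches the wall.

## 2. Problem formulation

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and fix $T>0$. The robots and the field satisfy

$$dX_i=(u_i+F(X_i))\,dt+\sqrt{2D_q}\,dW_i,\qquad i=1,\dots,N,$$

$$\partial_tS=LS+\sum_{i=1}^Nk_i(t)\,\delta_{X_i(t)},\qquad L=D_S\Delta-F\cdot\nabla,\qquad S(0)=S_0. \tag{1}$$

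The $W_i$ are independent Brownian motions with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. A control is *admissible* if $u_i\in\mathbb R^d$ and $k_i\in\mathbb R$ are progressively measurable and $\int_0^T(|u_i|^2+|k_i|)\,dt<\infty$ almost surely. The controller may therefore use the whole past of the field and of all robots.

Fix an even integer $s>d/2$. Duhamel's formula defines $S\in C([0,T];H^{-s})$. We write $\|\cdot\|$ for the $L^2$ norm, with value $+\infty$ outside $L^2$.

Given a target $z$, a speed limit $U\ge0$ and an energy budget $B$, the optimal error is

$$J_N=\inf\Big\{\mathbb E\|S(T)-z\|^2:\ |u_i|\le U,\ \ \mathbb E\Big[N\sum_i\int_0^Tk_i^2\,dt\Big]\le B\Big\}. \tag{2}$$

In the mean-field model the source in (1) is $kq$, where $q$ is the density of one robot. It corresponds to $k_i=k(X_i,t)/N$, for which the energy in (2) equals $\iint k^2q$.

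The mean-field model reaches every target $z=e^{TL}z_0$, $z_0\in L^2$, with finite energy. Indeed, with $u=0$ the density $q$ is bounded below on $[T/4,T]$. If $\varphi$ passes smoothly from $1$ to $0$ within $[T/4,3T/4]$, then

$$k=\varphi'(t)\,e^{tL}(S_0-z_0)/q \tag{3}$$

gives $S(t)=e^{tL}(z_0+\varphi(t)(S_0-z_0))$, so $S(T)=z$.

## 3. The Optimal Control Problem

In this section we bound the terminal error from below and then design a feedback with the same exponent.

The following observation motivates the construction. In the whole plane $\mathbb C$, with $F=u=0$, consider $M=\int S(x)\prod_i(x-X_i)\,dx$. The polynomial vanishes at the robots, so the intensities do not enter $dM$. It is holomorphic in $x$ and in each $X_i$, so $M$ is a conformal local martingale. Such a process never reaches zero from a nonzero value (Revuz and Yor, 1999, Chapter V). On the torus, and with a flow, this identity is not available. We use local versions of it on small clusters of robots and short time steps.

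### 3.1 Analysis

We make the following assumptions.

- **(A1)** $F\in C^\infty(\Omega;\mathbb R^d)$.
- **(A2)** $D_S,D_q>0$.
- **(A3)** The $X_i(0)$ are $\mathcal F_0$-measurable and independent, with a common bounded density $q_0$.
- **(A4)** $S_0,z\in L^2(\Omega)$ are real and deterministic, and $z\ne e^{TL}S_0$.

For regulation to $z=0$, the last condition just says $S_0\neq0$, by backward uniqueness. Until Corollary 6 we also assume $|u_i|\le U$.

Fix $0<\eta\le1/8$. Let $\nu$ be a large parameter with $N\le2\nu$, and set

$$h=\nu^{-1/d-\eta},\qquad \lambda=h^{-2}\nu^{\eta},\qquad \Lambda=\lambda\nu^\eta=\nu^{2/d+4\eta}\le\nu^{3/2},$$

$$n=\lceil4/\eta\rceil,\qquad \tau=T/\lceil T\lambda\rceil,\qquad t_j=j\tau,\qquad \rho_*=e^{-\nu^2}.$$

An integer $p\ge6/\eta$, independent of $\nu$, will be chosen in Lemma 4. Put $\omega=\nu^{-\eta p}$.

Constants $C$ may depend on the data, $U$, $\eta$ and $p$, but not on $\nu$, $N$ or the control. We write $f\lesssim g$ if $f\le\nu^\kappa g$ for all large $\nu$, where the exponent $\kappa$ depends only on $d,s,\eta$ and **not on $p$**. A quantity $\lesssim\omega$ can thus be made smaller than any given power of $1/\nu$ by increasing $p$.

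Given positions $X=(X_1,\dots,X_N)$, join $i$ and $j$ when $|X_i-X_j|\le8h$, and call the connected components *clusters*. We call $X$ *regular* if each cluster has at most $n$ members and all mutual distances are at least $\nu^{-10}$. A pair of robots is *close* if, for some $\alpha\in\{2,\dots,d\}$, their projections on the coordinates $(x_1,x_\alpha)$ are less than $\nu^{-10}$ apart. Finally, put $r=\min\{1,\min_{i\ne j}|X_i-X_j|\}$.

**Lemma 1 (Geometry of the swarm).** *With probability at least $1-C/\nu$:*

- *(a) $X(t_j)$ is regular for every $j$;*
- *(b) $|X_i(t)-X_i(t_j)|<h$ for all $i,j$ and $t\in[t_j,t_{j+1}]$;*
- *(c) at every time there is at most one close pair;*
- *(d) $\int_0^Tr^{-2}dt<\nu^{15}$.*

*Proof.* Fix at most $n+1$ robots. Girsanov's theorem gives a measure $\mathbb Q$ under which they have no drift. They are then independent, with densities bounded by $\|q_0\|_\infty$. The drifts are bounded, so Hölder's inequality gives $\mathbb P(\cdot)\le C_\vartheta\mathbb Q(\cdot)^\vartheta$ for every $\vartheta\in(0,1)$.

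(a) An oversized cluster contains $n+1$ robots within $8nh$ of one of them. For fixed robots and time, this has $\mathbb Q$-probability at most $Ch^{dn}$. Taking $\vartheta=(1+\eta)/(1+d\eta)$ gives $\mathbb P$-probability at most $C\nu^{-n(1+\eta)}$. There are at most $C\nu^{n+1}$ choices of robots and $\nu^2$ times, and $n\eta\ge4$.

From now on take $\vartheta=1/2$. A given pair is within $\nu^{-10}$ at a given time with probability at most $C\nu^{-10}$. Summing over pairs and times completes (a).

(b) Since $\tau\le h^2\nu^{-\eta}$, the failure probability is at most $C\nu^3\exp(-\nu^\eta/C)$.

(c) Put $\epsilon=\nu^{-10}$ and use a time grid of spacing $\epsilon^3$. Outside an event of probability $C\nu\epsilon^{-3}e^{-1/(C\epsilon)}$, no robot moves more than $\epsilon$ within a grid interval. Fix two distinct pairs. The $\mathbb Q$-probability that both have a projected distance below $3\epsilon$ at a common grid time is at most $C\epsilon^{-3}\epsilon^4$. The $\mathbb P$-probability is thus at most $C\nu^{-5}$, and there are at most $C\nu^4$ choices.

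(d) Let $\varrho$ be the distance of a fixed pair in the coordinates $(x_1,x_2)$, and put $\epsilon=e^{-\nu^6}$. Under $\mathbb Q$, with the motions continued to time $T+1$, the expected time spent in $\{\varrho\le2\epsilon\}$ is at most $C\epsilon^2$. Starting from $\varrho\le\epsilon$, the expected time spent there during a unit interval is at least $\int_{\epsilon^2}^1\epsilon^2(Ct)^{-1}dt\ge\epsilon^2\nu^6/C$. Hence $\mathbb Q(\min_{[0,T]}\varrho\le\epsilon)\le C\nu^{-6}$.

Also $\mathbb E_{\mathbb Q}\int_0^T\varrho^{-2}1_{\varrho>\epsilon}\,dt\le C\nu^6$. So $\int_0^T\varrho^{-2}dt>\nu^{12}$ has $\mathbb Q$-probability at most $C\nu^{-6}$, and $\mathbb P$-probability at most $C\nu^{-3}$. Sum over the pairs. ∎

Next we remove high frequencies in a way that commutes with $L$. For $\mu_0=\mu_0(p)$ large, $A=\mu_0-L$ is invertible, and its spectrum and numerical range lie in $\Sigma=\{|\arg\mu|\le\pi/(4p)\}$. By Crouzeix and Delyon (2003),

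$$\|f(A)\|\le C\sup_\Sigma|f| \tag{4}$$

for bounded holomorphic $f$ on $\Sigma$, and likewise for $A^*$. Define

$$K=e^{-(A/\lambda)^p},\qquad\Phi(y)=K\delta_y,\qquad Y(t)=KS(t)-e^{-(T-t)L}Kz.$$

Here $e^{-tL}K$ denotes the function $\exp(t(\mu-\mu_0)-(\mu/\lambda)^p)$ of $A$. The powers $A^j$ and $A^{*j}$ are isomorphisms $H^{m+2j}\to H^m$, so (4) gives

$$\|Kf\|\le C\lambda^j\|f\|_{H^{-2j}},\qquad\|(I-K^*)f\|_{H^{2j}}\le C\lambda^{-p}\|f\|_{H^{2j+2p}}. \tag{5}$$

In particular $\Phi$ is a smooth $L^2$-valued function, $\|\Phi\|_{C^{n+2}}\lesssim1$, and

$$\dot Y=LY+\sum_ik_i\Phi(X_i),\qquad Y(T)=K(S(T)-z). \tag{6}$$

**Lemma 2 (Bounds on the filtered error).** *For large $\nu$, $\|Y(0)\|\ge1/C$. As long as $\sum_i\int_0^t|k_i|\le\exp(\nu^{2/d})$,*

$$\|Y(t)\|\le e^\Lambda,\qquad\|LY(t)\|\le C\Lambda\|Y(t)\|+\rho_*. \tag{7}$$

*Proof.* By (A4) there is a smooth $\phi$ with $\langle e^{TL}S_0-z,\phi\rangle=1$. By (5),

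$$\langle Y(0),e^{TL^*}\phi\rangle=\langle e^{TL}S_0-z,K^*\phi\rangle\to1.$$

This proves the first claim.

On $\Sigma$ we have $\operatorname{Re}\mu^{\pm p}\ge|\mu|^{\pm p}/\sqrt2$. Put $K_1=\exp(-\frac12(A/\lambda)^p)$. Then $Y=K_1f$ with $f=K_1S-e^{-(T-t)L}K_1z$, and

$$\|f\|\le C\lambda^{s/2}\exp(\nu^{2/d})+C\exp(C\lambda^{p/(p-1)})\le e^{\Lambda/2}.$$

This gives the first bound in (7). With $K_2=\exp(-(\Lambda A^{-1})^p)$, write

$$AY=A(I-K_2)Y+AK_2K_1f.$$

The symbol of $A(I-K_2)$ is bounded by $2\Lambda$. By the arithmetic-geometric mean inequality, the symbol of $AK_2K_1$ is bounded by $C\lambda\exp(-(\Lambda/\lambda)^{p/2}/C)\le C\lambda e^{-\nu^3/C}$. Apply (4). ∎

### 3.2 A Lyapunov Function

We work on one time step, shifted to $[0,\tau]$. Fix a regular configuration $x^0$ and freeze its clusters. The positions range over the set where $|X_i-x_i^0|<2h$ for all $i$. For now $t$, $X$ and the real function $Y$ are independent variables. For an expression $Z(t,X)Y$ that is linear in $Y$, put

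$$\mathcal G(ZY)=(\partial_tZ+D_q\Delta_XZ)Y+Z\,LY.$$

For each cluster $c$, let $B_c$ be the ball of radius $8nh$ about one of its points. We use Euclidean coordinates $x$ centered at that point. Take a smooth $\chi$ equal to $1$ on $B(0,2)$ and supported in $B(0,3)$, and set

$$\chi_c(x)=1-\prod_{i\in c}\big(1-\chi((x-x^0_i)/h)\big).$$

These cutoffs have disjoint supports, and $\operatorname{supp}\chi_c\subset B_c$. A function $g$ on $B_c$ is *tame* if $|\partial^\gamma g|\le C_\gamma h^{-|\gamma|}$ for all $\gamma$.

We need an interpolation that stays smooth when robots collide. For $c=\{1,\dots,m\}$, the Kergin polynomial is

$$\mathcal Kg(x)=\sum_{j=0}^{m-1}\int D^jg(\sigma_0X_1+\dots+\sigma_jX_{j+1})[x-X_1,\dots,x-X_j]\,d\sigma,$$

where the integral is over the standard $j$-simplex, of volume $1/j!$. It agrees with $g$ at $X_1,\dots,X_m$ (Micchelli and Milman, 1980). Put

$$\pi_i(x)=\prod_{j\in c\setminus i}\frac{(x-X_j)\cdot(X_i-X_j)}{|X_i-X_j|^2},\qquad \psi=\prod_{i<j\text{ in }c}\frac{|X_i-X_j|^2}{|x_i^0-x_j^0|^2},$$

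$$\mathcal I_cg=(1-\psi)\mathcal Kg+\sum_{i\in c}g(X_i)\,\psi\pi_i.$$

Each $\psi\pi_i$ is a polynomial in $(x,X)$. So $\mathcal I_cg$ has degree less than $n$ and interpolates $g$ at the robots of $c$. Its coefficients and their first two $X$-derivatives are $\lesssim\|g\|_{C^{n+2}}$. At $X=x^0$ it equals $\sum_ig(X_i)\pi_i$.

**Lemma 3 (Local moments).** *For $p$ large, there are quantities $m_c(g)$, depending on $(t,X)$, linear in $Y$ and in $g\in C^\infty(B_c)$, and real for real $g$, such that*

$$m_c(g)=1_{i\in c}\,g(X_i)\quad\text{when }Y=\Phi(X_i). \tag{8}$$

*For tame $g$ independent of $(t,X)$,*

$$|m_c(g)|\lesssim\|Y\|,\qquad|\nabla_Xm_c(g)|\lesssim\omega\|Y\|,\qquad|\mathcal Gm_c(g)-m_c(L^*g)|\lesssim\omega(\|Y\|+\|LY\|). \tag{9}$$

*Proof.* Write $\operatorname{ad}Q=L^*Q-QL^*$ and define the differential operator

$$\mathcal E_c(t)=\sum_{j=0}^p\frac{(-t)^j}{j!}\operatorname{ad}^j\chi_c.$$

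It is the identity near the robots of $c$ and vanishes outside $\operatorname{supp}\chi_c$. Each $h^{2j}\operatorname{ad}^j\chi_c$ preserves tameness, and $t\le h^2\nu^{-\eta}$. Hence $\mathcal E_cg$ and $h^2\partial_t\mathcal E_cg$ are tame. Moreover,

$$(\partial_t+L^*)\mathcal E_cg-\mathcal E_cL^*g=\frac{(-t)^p}{p!}(\operatorname{ad}^{p+1}\chi_c)\,g \tag{10}$$

is $\omega h^{-2}$ times a tame function.

Let $f$ be tame and supported in $\operatorname{supp}\chi_c$. Using (5) with a fixed $2j>n+2+d/2$,

$$\|(I-K^*)f\|_{C^{n+2}}\le C\lambda^{-p}h^{-2p-2j}\lesssim\omega. \tag{11}$$

Let $\mathcal V$ be the span of all $\chi_cx^\gamma$ with $|\gamma|<n$, normed by the largest coefficient. Put $\mathcal Jg=\sum_c\chi_c\mathcal I_cg\in\mathcal V$. By (11), $\mathcal J(I-K^*)$ has norm $\lesssim\omega$ on $\mathcal V$, hence norm at most $1/2$ for $p$ large. Therefore

$$\mathcal T=\big(I-\mathcal J(I-K^*)\big)^{-1}\mathcal J:\ C^{n+2}\to\mathcal V$$

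and its first two $X$-derivatives have norm $\lesssim1$. The function $f=\mathcal Tg$ satisfies $f=\mathcal J(g+f-K^*f)$. Evaluating at a robot gives $(K^*\mathcal Tg)(X_i)=g(X_i)$.

Now define

$$m_c(g)=\big\langle Y,\ \mathcal E_cg+\mathcal T(I-K^*)\mathcal E_cg\big\rangle.$$

Since $\langle\Phi(y),f\rangle=(K^*f)(y)$, its value for $Y=\Phi(X_i)$ is $(\mathcal E_cg)(X_i)$. This is (8). By (11), the second term of the test function is $\lesssim\omega$ in $L^2$, together with its time derivative and its first two $X$-derivatives. The first term does not depend on $X$ and satisfies (10). This proves (9). ∎

For $\alpha=2,\dots,d$, let $\zeta_\alpha(x)=x_1+\mathrm ix_\alpha$. For $i\in c$, put

$$\Pi_c^\alpha=\prod_{j\in c}\zeta_\alpha(x-X_j),\qquad\Pi^\alpha_{c,i}=\prod_{j\in c\setminus i}\zeta_\alpha(x-X_j),$$

$$M_c^\alpha=\big(m_c(\Pi_c^\alpha x^\gamma)\big)_{|\gamma|\le p},\qquad G_i^\alpha=\big(m_c(\Pi_{c,i}^\alpha x^\gamma)\big)_{|\gamma|\le p},\qquad a^2=\sum_{i,\alpha}|G_i^\alpha|^2.$$

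Omitting an index means collecting all its values into one Euclidean vector. Write $\mathcal I_c\Phi=\sum_{|\gamma|<n}b_{c,\gamma}(X)x^\gamma$, with $b_{c,\gamma}\in L^2$, and define

$$R=Y-\sum_{c,\gamma}m_c(x^\gamma)\,b_{c,\gamma},\qquad Z=(M,\theta R,\rho_*),\qquad\rho=|Z|.$$

Here $\theta\in(0,1]$ is a weight, $Z$ takes values in a real Hilbert space, and $\mathcal GZ=(\mathcal GM,\theta\mathcal GR,0)$.

By (8), **$M$ and $R$ vanish exactly when $Y$ is any of the functions $\Phi(X_i)$**. The intensities will therefore not appear in $dZ$. We compare $\rho$ with

$$\mathcal D(X,Y)=\operatorname{dist}_{L^2}\big(Y,\operatorname{span}_i\Phi(X_i)\big).$$

**Lemma 4 (Estimates on $Z$).** *One can choose $\theta$ and $p$ so that the following holds for large $\nu$. First,*

$$\rho\lesssim\mathcal D+\rho_*,\qquad\text{and}\qquad\mathcal D+\rho_*\lesssim\rho\ \text{ if }X=x^0. \tag{12}$$

*Second, suppose that $r>0$, that at most one pair is close, and that $Y$ satisfies (7). Then*

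$$|\mathcal GZ|\le C(a+\Lambda\rho)+\nu^{-10}a/r, \tag{13}$$

$$\nabla_{X_i}Z=-(G_i^\alpha\nabla\zeta_\alpha)_\alpha+E_i,\qquad\sum_i|E_i|\le\nu^{-10}(a+\rho). \tag{14}$$

*The main term in (14) lies in the block $M_c$ for which $i\in c$.*

*Proof. Step 1: the moments are controlled by $a$.* Suppose that $c$ contains no close pair. Lagrange interpolation in the variable $\zeta_\alpha$ gives

$$1=\sum_{l\in c}\Pi^\alpha_{c,l}\big/\Pi^\alpha_{c,l}(X_l).$$

The denominators have modulus at least $\nu^{-10n}$. Thus $|m_c(x^\gamma)|\lesssim a$ for $|\gamma|\le p$.

Suppose instead that $c$ contains the close pair $\{i,j\}$. Apply the same identity to $c\setminus i$ and multiply by $\zeta_\alpha(x-X_i)$. This expresses $\zeta_\alpha(x-X_i)$ as a combination of the $\Pi^\alpha_{c,l}$, $l\ne i$, with coefficients $\lesssim1$. Taking real and imaginary parts for every $\alpha$, we get

$$|m_c((x-X_i)x^\gamma)|\lesssim a,\qquad|\gamma|\le p.$$

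The same holds for $j$. With $m_*=m_c(1)$, it follows that

$$|m_c(x^\gamma)-m_*X_i^\gamma|+|m_c(x^\gamma)-m_*X_j^\gamma|\lesssim a,\qquad|X_i-X_j|\,|m_*|\lesssim a.$$

Let $Y'$ be either $Y-m_*\Phi(X_i)$ or $Y-m_*\Phi(X_j)$. If no cluster contains a close pair, let $Y'=Y$. By (8), all moments of $Y'$ of degree at most $p$ are $\lesssim a$, and $Y'$ has the same $R$ as $Y$. Therefore

$$\|Y'-R\|\lesssim a,\qquad\|Y-R\|+\max_{c,\,|\gamma|\le p}|m_c(x^\gamma)|\lesssim a/r. \tag{15}$$

*Step 2: the gradient.* We have $\nabla_{X_l}\Pi_c^\alpha=-\Pi^\alpha_{c,l}\nabla\zeta_\alpha$ for $l\in c$. So the remainder $E_l$ consists of terms containing $\nabla_{X_l}m_c$ and of the terms $-\theta\,m_c(x^\gamma)\nabla_{X_l}b_{c,\gamma}$. It is linear in $Y$.

It also vanishes for $Y=\Phi(X_i)$ with $i\ne l$. Indeed, for that $Y$ we have $G_l=0$, and $(M,R)=0$ identically in $X_l$. At least one member of a close pair differs from $l$, so we may evaluate $E_l$ on a suitable choice of $Y'$. By (9) and (15),

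$$\sum_l|E_l|\lesssim\omega(\|R\|+a)+\theta a\le(\theta+\omega)a+\omega\rho/\theta. \tag{16}$$

*Step 3: the drift.* The polynomial $\Pi_c^\alpha$ is affine in each $X_i$, so $\Delta_X\Pi_c^\alpha=0$. Also $\Delta_x\Pi_c^\alpha=0$, because $\nabla\zeta_\alpha\cdot\nabla\zeta_\alpha=0$. Hence

$$(L^*+D_q\Delta_X)(\Pi_c^\alpha x^\gamma)=\Pi_c^\alpha\,L^*x^\gamma+\sum_{i\in c}\Pi_{c,i}^\alpha\ \nabla\zeta_\alpha\cdot(2D_S\nabla x^\gamma+Fx^\gamma).$$

Expand the factors multiplying $\Pi_c^\alpha$ and $\Pi^\alpha_{c,i}$ to degree $p$ about $x=0$. The coefficients are bounded by $C$. The remainders are $h^{p+1}\le\omega$ times tame functions. Clusters have at most $n$ members, so (9) gives

$$|\mathcal GM|\le C(|M|+a)+e,\qquad e\lesssim\omega(\|Y\|+\|LY\|).$$

The same expansion of $L^*x^\gamma$, with (9) and (15), gives

$$\|\mathcal GR-LY\|\lesssim a/r+\omega(\|Y\|+\|LY\|).$$

By (7) and (15), $\|LY\|\le C\Lambda\|R\|+\rho_*+e'$ with $e'\lesssim a/r$. Combining these bounds,

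$$|\mathcal GZ|\le C(a+\Lambda\rho)+\nu^\kappa\big((\theta+\omega)a/r+\omega\rho/\theta\big). \tag{17}$$

*Step 4: the parameters.* Take $\kappa$ large enough for both (16) and (17). It depends on neither $p$ nor $\theta$. Set $\theta=\nu^{-\kappa-11}$. Then fix $p$ so large that Lemma 3 applies and $\omega\le\theta^2$. This proves (13) and (14).

The map $Y\mapsto(M,\theta R)$ has norm $\lesssim1$ and vanishes on the span of the $\Phi(X_i)$. This gives the first bound in (12). At $X=x^0$ we have $R=Y-\sum_c\sum_{i\in c}m_c(\pi_i)\Phi(X_i)$, so $\|R\|\ge\mathcal D$. This gives the second. ∎

### 3.3 Lower Bound

We can now bound the error for all causal controls at once.

**Theorem 5 (Limit on the accuracy).** *Let (A1)–(A4) hold, and let $U\ge0$ and $0<\varepsilon\le1$. There is $C$ such that, for all $\nu\ge N\ge1$ and all admissible controls with $|u_i|\le U$,*

$$\mathbb P\Big(\|S(T)-z\|_{H^{-s}}\le e^{-\nu^{2/d+\varepsilon}}\ \text{ and }\ \sum_i\int_0^T|k_i|\,dt\le e^{\nu^{2/d}}\Big)\le C\nu^{-\varepsilon/4}.$$

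*Proof.* Take $\eta=\varepsilon/8$. We may assume that $\nu$ is large.

*Step 1: the initial value.* We claim that

$$\mathbb P\big(\mathcal D(X(0),Y(0))\le e^{-\Lambda}\big)\le C\nu^{-1/2}. \tag{18}$$

For a regular configuration $x^0$ and $Y=\sum_iy_i\Phi(x_i^0)$, equation (8) gives $y_i=m_c(\pi_i)$. Hence $|y_i|\lesssim\|Y\|$.

Take two independent copies of $X(0)$. By Lemma 1, applied to $2N$ robots, their union is regular with probability at least $1-C/\nu$. Suppose that it is regular, and that the deterministic function $Y(0)$ is within $e^{-\Lambda}$ of both spans. The difference of the two approximations has norm at most $2e^{-\Lambda}$, so all their coefficients are $\lesssim e^{-\Lambda}$. Then $\|Y(0)\|\lesssim e^{-\Lambda}$, contrary to Lemma 2. The square of the probability in (18) is therefore at most $C/\nu$.

*Step 2: evolution within a time step.* On $[t_j,t_{j+1}]$, construct $Z$ from $x^0=X(t_j)$ and evaluate it along $(X(t),Y(t))$. Stop as soon as the bound on $\sum_i\int|k_i|$ or one of the conditions (a)–(d) fails. If (a) fails at some $t_j>0$, keep the old $Z$.

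Put $\Theta=3\Lambda-\log\rho$. By (7), (12) and $\rho\ge\rho_*$,

$$\Lambda\le\Theta\le2\nu^2.$$

By (6) and Itô's formula, $dZ=\mathcal GZ\,dt+\sum_i\nabla_{X_i}Z\cdot dX_i$. With $\xi_i=\nabla_{X_i}\log\rho$, this gives

$$d\log\rho=\Big(\frac{\langle Z,\mathcal GZ\rangle}{\rho^2}+D_q\frac{|\nabla_XZ|^2}{\rho^2}-2D_q|\xi|^2\Big)dt+\sum_i\xi_i\cdot dX_i.$$

We now use conformality. We have $|\nabla\zeta_\alpha|^2=2$, while $|\operatorname{Re}(w\nabla\zeta_\alpha)|=|w|$ for $w\in\mathbb C$. By (14), for $i\in c$,

$$|\xi_i|\le|G_i||M_c|/\rho^2+|E_i|/\rho.$$

With $\beta=a/\rho$, we obtain

$$\frac{|\nabla_XZ|^2}{\rho^2}\ge2\beta^2-C\nu^{-10}(\beta^2+1),\qquad|\xi|^2\le\beta^2+C\nu^{-10}(\beta^2+1).$$

Moreover $\sum_c\sum_{i\in c}|G_i||M_c|\le\sqrt n\,a|M|$. So $\sum_i|\xi_i|\le C(\beta+1)$, with no factor depending on $N$.

Let $b$ be the drift of $\sqrt\Theta$. Using (13), the bound on the velocities and $\Lambda\le\Theta\le2\nu^2$,

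$$\begin{aligned}2\sqrt\Theta\,b&\le C\Lambda+\Big(C+\frac{\nu^{-10}}r\Big)\beta+2D_q\Big(1-\frac1{4\Theta}\Big)|\xi|^2-D_q\frac{|\nabla_XZ|^2}{\rho^2}\\&\le C\Lambda+\Big(C+\frac{\nu^{-10}}r\Big)\beta-\frac{D_q}{4\Theta}\beta^2\\&\le C\Theta\,(1+\nu^{-20}r^{-2}).\end{aligned}$$

The last line holds for every value of $\beta$.

*Step 3: changing time steps.* The distance $\mathcal D$ does not depend on the clusters, so (12) gives $\rho_{\rm old}\lesssim\rho_{\rm new}$ at $t_j$. Thus $\Theta$ increases there by at most $C\log\nu\le\tau\Lambda\le\tau\Theta$. If $j(t)$ counts the changes made up to time $t$, the stopped process

$$(1+\tau)^{-j(t)}\exp\Big(-C\int_0^t(1+\nu^{-20}r^{-2})\,dt'\Big)\sqrt{\Theta(t)}$$

is a nonnegative local supermartingale, hence a supermartingale. By (d) and $j(t)\tau\le T$, its prefactor is at least $1/C$.

Let $\mathcal A$ be the event that the process is not stopped and that $\mathcal D(X(0),Y(0))>e^{-\Lambda}$. For regular $X(0)$, the latter condition gives $\Theta(0)\le5\Lambda$ by (12). Hence

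$$\mathbb E\big[1_{\mathcal A}\sqrt{\Theta(T)}\big]\le C\sqrt\Lambda.$$

On the intersection of $\mathcal A$ with the event in the theorem, (5), (6) and (12) give $\rho(T)\lesssim\exp(-\nu^{2/d+\varepsilon})$. So $\Theta(T)\ge\nu^{2/d+\varepsilon}=\Lambda\nu^{\varepsilon/2}$. By Markov's inequality, this intersection has probability at most $C\nu^{-\varepsilon/4}$. By Lemma 1 and (18), the rest of the event has probability at most $C\nu^{-1/2}$. ∎

Since $\nu$ may tend to infinity with $N$ fixed, the qualitative consequence needs neither a speed limit nor a budget.

**Corollary 6 (No exact steering).** *Let (A1)–(A4) hold. For every $N$ and every admissible control,*

$$\mathbb P(S(T)=z)=0.$$

*If instead $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $F\in C^\infty(\overline\Omega)$, $S=0$ on $\partial\Omega$ and the robots are reflected at $\partial\Omega$, then*

$$\mathbb P\big(S(T)=z\text{ and no robot touches }\partial\Omega\text{ during }[0,T]\big)=0.$$

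*Proof.* For $u=0$, let $\nu\to\infty$ in Theorem 5. In general, switch $u$ off when $\sum_i\int|u_i|^2$ reaches a level $l$, and keep the same processes $k_i$. By Girsanov's theorem, under an equivalent measure the modified system has $u=0$ and the same initial law. It therefore misses $z$ almost surely. It agrees with the original system on an event whose probability tends to one as $l\to\infty$.

In a bounded domain, fix $\delta>0$. Condition on all robots starting farther than $\delta$ from the wall, which preserves (A3). Stop when one of them reaches distance $\delta$. Until then they move as on a large torus containing $\Omega$, so Lemma 1 applies. All balls $B_c$ lie in $\Omega$ for large $\nu$.

Replace $H^{2j}$ by $D(A^{*j})$, and $H^{-2j}$ by its dual. By elliptic regularity, $D(A^{*j})$ is a closed subspace of $H^{2j}(\Omega)$ containing $C_c^\infty(\Omega)$. Choose $\phi\in C_c^\infty(\Omega)$ in Lemma 2. The second estimate in (5) is then applied only to compactly supported functions, and the remaining arguments are unchanged. Finally, let $\delta\to0$. ∎

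### 3.4 Feedback Design

We now construct a control for which the robots simply drift. The feedback has the form used for fixed Dirac actuators by Kunisch et al. (2023), and its analysis uses a sampling inequality as in Azouani and Titi (2014). The additional tasks are to handle random gaps in the swarm and to keep the energy bounded in $N$.

**Theorem 7 (Attainable accuracy).** *Let (A1)–(A3) hold on the torus, and let $z=e^{TL}z_0$ with $S_0,z_0\in L^2$. For large $N$ there is a feedback with $u=0$ such that*

$$\mathbb E\|S(T)-z\|^2\le Ce^{-(N/\log^2N)^{2/d}/C}\|S_0-z_0\|^2,\qquad\mathbb E\Big[N\sum_i\int_0^Tk_i^2\,dt\Big]\le C\|S_0-z_0\|^2.$$

*Proof. Step 1: coverage.* Choose the smallest $\ell$ such that $1/\ell$ is an integer and $N\ell^d\ge C_0\log^2N$, with $C_0$ to be fixed. Divide $\Omega$ into cubes of side $\ell$. Divide $[T/4,3T/4]$ into $2n_\ell$ equal slots, where $n_\ell=\lceil T/(4\ell^2)\rceil$. A *cell* is a cube together with a slot. A robot *occupies* the cell if it stays in the cube throughout the slot.

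The transition density is at most $Ct^{-d/2}$ for $t\le T$, and at least $1/C$ for $T/4\le t\le T$ (Aronson, 1967). A robot in the central half of a cube stays in that cube for one slot with probability at least $1/C$, by Brownian scaling. So each cell is occupied by a given robot with probability at least $2c_0\ell^d$, for some $c_0>0$. Call a slot *good* if each of its cells has at least $c_0N\ell^d$ occupants.

Fix $m$ cells in distinct slots, and let $O_i$ be the number of them that robot $i$ occupies. By the Markov property,

$$\mathbb EO_i\ge2c_0m\ell^d,\qquad\mathbb EO_i^2\le\Big(1+C\sum_{j\le2n_\ell}j^{-d/2}\Big)\mathbb EO_i\le C\log N\ \mathbb EO_i.$$

The $O_i$ are independent and nonnegative. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$, gives

$$\mathbb P\Big(\sum_iO_i\le\tfrac12N\,\mathbb EO_1\Big)\le\exp\Big(-\frac{N(\mathbb EO_1)^2}{8\,\mathbb EO_1^2}\Big)\le N^{-4m}$$

once $C_0$ is large. There are at most $N^2$ cells, so

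$$\mathbb P(\text{at least }m\text{ slots are not good})\le N^{-2m}. \tag{19}$$

*Step 2: the energy inequality.* Put $w=S-e^{tL}z_0$, $P=(I-\ell^2\Delta)^{-s}$ and $v=Pw$. Use the feedback

$$k_i(t)=-\frac{g(t)}N\,v(X_i(t),t),\qquad0\le g\le D_S\ell^{-2}. \tag{20}$$

Since $s>d/2$, this is a bounded perturbation of $L$ on $H^{-s}$. The closed loop therefore has a unique adapted solution, and it lies in $L^2(0,T;H^{1-s})$. Define

$$V=\langle w,Pw\rangle,\qquad V_1=\langle\nabla w,P\nabla w\rangle,\qquad Q=\frac1N\sum_iv(X_i)^2.$$

Uniformly in $\ell$, $V$ is comparable to $\sum_{j=0}^s\ell^{2j}\|\nabla^jv\|^2$, and $\ell^2V_1$ is comparable to $\sum_{j=1}^{s+1}\ell^{2j}\|\nabla^jv\|^2$. In particular $|\langle\nabla w,Fv\rangle|\le C\sqrt{VV_1}$, so

$$\dot V\le CV-D_SV_1-2gQ. \tag{21}$$

On each cube $\square$, the scaled Sobolev and Poincaré inequalities give, for every $y\in\square$,

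$$\|v\|^2_{L^2(\square)}\le2\ell^dv(y)^2+C\sum_{j=1}^s\ell^{2j}\|\nabla^jv\|^2_{L^2(\square)}.$$

In a good slot, average over the occupants and sum over the cubes. This gives $V\le C_1(Q+\ell^2V_1)$, and hence

$$\dot V\le(C-g/C_1)V-gQ. \tag{22}$$

*Step 3: the gain.* Set

$$g(t)=\min\{D_S\ell^{-2},\ C_1/(T/2-t)_+\}\quad\text{on }[T/4,3T/4],$$

and $g=0$ elsewhere. Inside this interval $\dot g\le g^2/C_1$.

The energy is $N\sum_i\int k_i^2\,dt=\int g^2Q\,dt$. If all slots are good, (22) gives $(gV)'\le CgV-g^2Q$, so the energy is at most $C\|w(0)\|^2$. Otherwise (21) bounds it by $C\ell^{-2}\|w(0)\|^2\le CN\|w(0)\|^2$. By (19), this second case has probability at most $N^{-2}$. This proves the energy bound.

By (19), with probability at least $1-N^{-n_\ell}$, at least half of the slots in $[T/2,3T/4]$ are good. There $g=D_S\ell^{-2}$. Using (22) on those slots and (21) elsewhere, we get

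$$\mathbb EV(3T/4)\le C\big(e^{-\ell^{-2}/C}+N^{-n_\ell}\big)\|w(0)\|^2.$$

The control is off after time $3T/4$. Parabolic smoothing gives $\|w(T)\|^2\le C\|w(3T/4)\|_{H^{-s}}^2\le CV(3T/4)$, which proves the error bound. ∎

## 4. Accuracy Results

The two bounds determine the exponent of the optimal error in (2).

**Theorem 8 (Optimal accuracy).** *Let $\Omega$ be the torus of dimension $d\ge2$, let (A1)–(A4) hold, and let $z=e^{TL}z_0$ with $z_0\in L^2$. There is $B_0$ such that, for all fixed $U\ge0$, $B\ge B_0$ and $\varepsilon>0$, and all large $N$,*

$$\exp\big(-N^{2/d+\varepsilon}\big)\le J_N\le\exp\big(-C^{-1}(N/\log^2N)^{2/d}\big).$$

*The smallest swarm with $J_N\le\delta$ has $(\log(1/\delta))^{d/2+o(1)}$ robots as $\delta\to0$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\sum_i\int_0^T|k_i|\,dt\Big)^2\le BT$$

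for every control in (2). So the bound on the source strength in Theorem 5 fails with probability at most $BT\exp(-2\nu^{2/d})$.

We may assume $\varepsilon\le1$. By Theorem 5, for all large $\nu$ and all $N\le\nu$, the error exceeds $\exp(-\nu^{2/d+\varepsilon/2})$ with probability at least $1/2$. Taking $\nu=N$ gives the lower bound. The same estimate shows that $J_N>0$ for every fixed $N$, and the last claim follows. ∎

Three levels of performance can now be compared for such a target. The mean-field model has zero error under (3). If (3) is given directly to $N$ robots, $S(T)$ is an average of $N$ independent fields with mean $z$. Its mean-square $H^{-s}$ error is then a constant times $1/N$, and the constant is positive by Corollary 6. The feedback (20) lowers the error to $\exp(-N^{2/d+o(1)})$, and no causal strategy with bounded speed and energy improves the exponent $2/d$.

We have not determined the factor $N^{o(1)}$. Nor have we treated trajectories that touch a reflecting wall, where the conformal structure behind (14) degenerates.
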